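# On the Logarithm in the Trigonometric Moment Method: Sharp Truncation Rates under a Change of the Index Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trigonometric moment method of Xu, Desai and Yan changes the index variable of a linear semi-infinite program and then replaces the data by Fourier sums of order $K$. For periodic data of Hölder smoothness $s$, its error bound rests on the uniform truncation estimate $K^{-s}\ln K$. We determine how far this estimate can be improved by a change of variable that may depend on the data but not on $K$. The best rate for the whole class is $K^{-s}\ln\ln K$ if $0<s<1$, $1/K$ for Lipschitz data, and $K^{-s}\ln K$ if $s>1$ and the data have at least three components. Bi-Lipschitz maps attain these rates, and arbitrary continuous surjections do no better.

For Lipschitz programs with a Slater point and a nonempty bounded solution set, a suitable map with slopes in $[1-\varepsilon,1+\varepsilon]$ reduces the error of the method to $O(\ln(1/\varepsilon)/K)$. A program with one variable shows that the factor $\ln(1/\varepsilon)$ is necessary. For the same program, every piecewise $C^{1,\beta}$ map leaves the full $\ln K$ for infinitely many $K$.

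**Keywords** Semi-infinite program · Trigonometric moment · Fourier sum · Change of variable · Lower bound

**Mathematics Subject Classification** 90C34 · 42A10 · 42A20

## 1 Introduction

A linear semi-infinite program has finitely many variables and one constraint for each value of an index $t$. It is commonly solved by discretizing the index set; see Still [12] for convergence rates. Xu, Desai and Yan [13] replace the coefficient functions by their Fourier sums of order $K$, which yields a semidefinite program. They obtain the error $O(\ln K/K)$ for Lipschitz data, and $O(\ln K/K^{q+1})$ for periodic data with a Lipschitz $q$th derivative.

The logarithm goes back to Lebesgue [9], and it is classical that de la Vallée Poussin means avoid it. We keep the Fourier sums and study the other freedom in the method. The algorithm of [13] begins with the substitution $t\mapsto|2t-2\pi|$, which makes the data periodic. Every surjective substitution preserves the semi-infinite program, but different substitutions give different semidefinite programs. We ask how much the best one can gain.

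The closest earlier work concerns the Pál–Bohr theorem, by which a continuous real function has a uniformly convergent Fourier series after a suitable homeomorphism. Kahane and Katznelson [5] extended it to compact families, and Lebedev [8] found obstructions to a Sobolev-space version. Kozma and Olevskiĭ showed that a random homeomorphism reduces the growth of the Fourier sums of a continuous function to $o(\ln\ln K)$, which is sharp for their random model [6]. They later obtained uniform convergence with an absolutely continuous homeomorphism whose derivative lies in any prescribed $L^p$, $p<\infty$ [7]. For Hölder functions without a change of variable, a factor $\ln\ln K$ occurs in Oskolkov's almost-everywhere estimates [10]. To our knowledge, the best uniform *rate* after a change of variable has not been determined before.

Section 2 describes the problem and the results. Section 3 gives two lemmas on Fourier sums, and Section 4 constructs the change of variable. Section 5 proves the upper bounds, Section 6 gives the examples that prove the lower bounds, and Section 7 concludes.

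## 2 Motivation, Contributions, and Notations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $a=(a_0,\dots,a_n):\mathbb T\to\mathbb R^{n+1}$ be continuous. Consider

$$(P)\qquad \min\ c^\top x\quad\text{s.t.}\quad \sum_{j=1}^n a_j(t)x_j\le a_0(t)\quad\forall t\in\mathbb T .$$

We call $(P)$ *regular* if it has a strictly feasible point and a nonempty bounded set of optimal solutions. Both properties are assumed in [13]. Lipschitz or Hölder data on an interval can be brought to this periodic form by the substitution above.

A *reindexing* is a continuous surjection $\varphi:\mathbb T\to\mathbb T$, which we identify with a lift to $\mathbb R$. It is an *$\varepsilon$-reindexing* if it is a Lipschitz homeomorphism with $|\varphi'-1|\le\varepsilon$ almost everywhere. It is *piecewise smooth* if it is piecewise $C^{1,\beta}$, with finitely many pieces, for some $\beta\in(0,1]$. The identity and the substitution of [13] are piecewise smooth.

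Let $S_K$ be the Fourier sum of order $K$. After reindexing, the method solves

$$(P_K^\varphi)\qquad \min\ c^\top x\quad\text{s.t.}\quad \sum_{j=1}^n S_K(a_j\circ\varphi)(t)\,x_j\le S_K(a_0\circ\varphi)(t)\quad\forall t\in\mathbb T .$$

By the Fejér–Riesz theorem, this is a semidefinite program with one Hermitian block of order $K+1$. The *truncation error* and the *optimization error* are

$$\delta_K(a,\varphi)=\|a\circ\varphi-S_K(a\circ\varphi)\|_\infty,\qquad e_K(P,\varphi)=\sup_x\max\{|c^\top x-v(P)|,\ d(x,F(P))\}.$$

Here $v(P)$ is the optimal value, $F(P)$ is the feasible set, and $x$ ranges over the optimal solutions of $(P_K^\varphi)$. If there are none, we set $e_K=\infty$. The analysis in [13] bounds $e_K$ through $\delta_K$.

For $s=q+\gamma$, with $q\ge0$ an integer and $0<\gamma\le1$, let $\mathrm{Lip}_s$ be the class of periodic functions with a $\gamma$-Hölder $q$th derivative. Put

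$$r_s(K)=\begin{cases}K^{-s}\ln\ln K,&0<s<1,\\ K^{-1},&s=1,\\ K^{-s}\ln K,&s>1.\end{cases}$$

Our contributions are the following.

1. Every $a\in\mathrm{Lip}_s$ has a bi-Lipschitz reindexing with $\delta_K=O(r_s(K))$. No rate $o(r_s(K))$ holds for the whole class, even with arbitrary reindexings (Theorems 5.1 and 6.2). The examples are scalar for $s\le1$ and have three components for $s>1$.
2. Every regular Lipschitz program has an $\varepsilon$-reindexing with $e_K=O(\ln(1/\varepsilon)/K)$. The dependence on $\varepsilon$ is sharp, and $C^1$ reindexings cannot always give $O(1/K)$ (Theorems 5.1 and 6.1).
3. For every $s\ge1$, there is a regular program with data in $\mathrm{Lip}_s$ for which no piecewise smooth reindexing gives $e_K=o(K^{-s}\ln K)$ (Theorem 6.1).

**Notations and Symbols.** We write $|\cdot|$ for a Euclidean or Hilbert norm and for the length of an interval. The letter $\mathcal H$ denotes a separable complex Hilbert space, and $\omega(h,\cdot)$ is the modulus of continuity of $h$. The Dirichlet kernel is $D_K(u)=\sin((K+\frac12)u)/\sin(u/2)$. Constants $C$ may change from line to line.

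## 3 The Fourier Truncation Problem

We use three known facts.

**(F1)** If $h\in\mathrm{Lip}_s$, then $\|h-S_Kh\|_\infty=O(K^{-s}\ln K)$ [3, 9].

**(F2)** Let $E_k(h)$ be the error of best uniform approximation of $h$ by trigonometric polynomials of degree at most $k$. Then $\omega(h,1/K)\le CK^{-1}\sum_{k=0}^KE_k(h)$. If $E_k(h)=O(k^{-1-\beta})$ with $0<\beta<1$, then $h\in\mathrm{Lip}_{1+\beta}$ [1, Chapter 7].

**(F3)** If $d_1,\dots,d_r$ are $\mathcal H$-valued martingale differences with $|d_k|\le B$, then $\Pr(|\sum_k d_k|\ge z)\le2\exp(-z^2/(2rB^2))$ [11, Theorem 3.5].

The first lemma removes the logarithm when the Fourier integrals over all intervals decay. Throughout, $\eta=1/210$.

**Lemma 3.1.** Let $\Lambda\ge2$ and $\Omega(L)=\min\{1,\Lambda L^{-\eta}\}$. Suppose that $g:\mathbb T\to\mathcal H$ is measurable, $|g|\le1$, and

$$\Big|\int_I g(t)e^{i\lambda t}dt\Big|\le|I|\,\Omega(|\lambda||I|)$$

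for all real $\lambda\ne0$ and all intervals with $|I|\le\pi$. Then $\|S_Kg\|_\infty\le C\ln\Lambda$ for all $K\ge1$. If $g=h'$ for a periodic Lipschitz function $h$, then also $\|h-S_Kh\|_\infty\le C\ln\Lambda/K$. The constant $C$ is absolute.

**Proof.** Put $\nu=K+\frac12$. For every choice of signs, $\int_0^ug(t\pm v)e^{\pm i\nu v}dv$ has norm at most $u\Omega(\nu u)$. Integration by parts gives

$$\Big|\int_{1/\nu}^{\pi}\frac{g(t\pm u)e^{\pm i\nu u}}{\sin(u/2)}\,du\Big|\le C+C\int_1^\infty\Omega(L)\frac{dL}{L}\le C\ln\Lambda. \tag{1}$$

The range $|u|\le1/\nu$ contributes $O(1)$ to the Dirichlet integral, so the first claim follows.

For the second claim, write

$$(h-S_Kh)(t)=\frac1\pi\int_{-\pi}^{\pi}g(t-u)R_K(u)\,du,\qquad R_K(u)=\sum_{k>K}\frac{\sin ku}{k}.$$

The kernels $R_K$ are odd and uniformly bounded. For $0<u\le\pi$, two integrations by parts give

$$R_K(u)=\frac12\int_u^\pi D_K(v)\,dv=\frac{\cos\nu u}{2\nu\sin(u/2)}+O\Big(\frac1{\nu^2u^2}\Big).$$

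Use boundedness on $|u|\le1/\nu$, and this expansion with (1) on the remaining range. ∎

The second lemma is a local form of Lebesgue's example [9]. Averaging over nearby orders $K$ prevents distant parts of the function from cancelling the overshoot.

**Lemma 3.2.** Let $h:\mathbb T\to\mathbb R$ be continuous. Let $t_0\in\mathbb T$, $\alpha>0$, $p\ge1$, $L\ge8$ and $\kappa\ge L^2$. Suppose that $\Delta(y)=\alpha^{-1}\big(h(t_0+y/\kappa)-h(t_0)\big)$ satisfies:

- (i) $|\Delta(y)+\frac12(1-\sin|y|)|\le\frac18$ for $1\le|y|\le L$;
- (ii) $|\Delta(y)|\le2$ for $|y|\le L^2$;
- (iii) $|\Delta(y)|\le|y|^p$ for $|y|\ge L^2$.

Then there is an integer $K\in[\kappa/2,2\kappa]$ with

$$S_Kh(t_0)-h(t_0)\ge\alpha\Big(\frac{\ln L}{4\pi}-C_p\Big),$$

where $C_p$ depends only on $p$.

**Proof.** Put $K_0=\lfloor\kappa\rfloor$ and $W=\kappa/L$. Fix a smooth even function $\zeta$ that is positive on $(-1,1)$ and zero elsewhere. Let $w_l$, $l\in\mathbb Z$, be probability weights proportional to $\zeta(l/W)$. If $w_l>0$, then $K_0+l\in[\kappa/2,2\kappa]$.

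The function $\Phi(u)=\sum_lw_l\cos lu$ satisfies $|\Phi(u)-1|\le W|u|$. Repeated summation by parts gives $|\Phi(u)|\le C_r(W|u|)^{-r}$ for $0<|u|\le\pi$ and every integer $r\geq1$. Since the weights are even, $\sum_lw_lD_{K_0+l}=D_{K_0}\Phi$. Hence

$$\sum_lw_l\big(S_{K_0+l}h(t_0)-h(t_0)\big)=\frac{\alpha}{2\pi}\int_{|y|\le\pi\kappa}\Delta(y)k(y)\,dy,\qquad k(y)=\frac{(D_{K_0}\Phi)(y/\kappa)}{\kappa}. \tag{2}$$

We have $k(y)=2\sin y/y+O(1/L)$ for $|y|\le L$, and $|k(y)|\le C_r(L/|y|)^r/|y|$ for $L\le|y|\le\pi\kappa$.

By (ii), the ranges $|y|\le1$ and $L\le|y|\le L^2$ contribute $O(1)$ to the integral. For $|y|\ge L^2$ we have $L/|y|\le|y|^{-1/2}$, so (iii) with $r\ge2p+2$ bounds that contribution by $C_p$. By (i), the remaining range contributes at least

$$2\int_1^L\frac{\sin^2y-\sin y}{y}\,dy-\frac12\ln L-C\ \ge\ \frac12\ln L-C .$$

Some term in the average (2) is at least as large as the average. ∎

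## 4 Transforming the Index Set of a Linear Semi-Infinite Program

We now construct a reindexing that produces the decay required in Lemma 3.1. It must work for bounded measurable functions, since it will be applied to derivatives of Lipschitz data.

Two ideas come from Kozma and Olevskiĭ [7]: we construct the inverse map, and we randomize it where the martingale differences of the function are large. To keep the slopes bounded, we use exponential weights modelled on those of Jones [4].

Fix an integer $b\ge2$. The intervals of *level* $m$ are the $b^m$ equal half-open intervals that partition $[0,1)$.

**Lemma 4.1.** Let $\mathcal A$ be a finite family of intervals of positive levels such that $\sum_{Q\in\mathcal A,\,Q\subseteq J}|Q|\le B|J|$ for every $J\in\mathcal A$. Define

$$\rho_m=\exp\Big(-\frac1B\sum_{Q\in\mathcal A,\ \operatorname{level}Q\ge m}\mathbf 1_Q\Big),\qquad u_J=(\rho_{m+1}-\rho_m)\mathbf 1_J\quad(J\in\mathcal A\text{ of level }m).$$

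Then:

- (a) $u_J\ge0$, and $\rho_m+\sum_{\operatorname{level}J\ge m}u_J=1$;
- (b) $\int u_J\ge|J|/(eB)$;
- (c) if $|\xi_J|\le1$ for all $J$, then on each interval of level $m-1$ we have $\sum_{\operatorname{level}J<m}\xi_Ju_J=\theta\rho_m$ for a constant $\theta$ with $|\theta|\le1$.

**Proof.** The functions $u_J$ of level $l$ sum to $\rho_{l+1}-\rho_l$, which gives (a).

On $J\in\mathcal A$ of level $m$, we have $u_J=(e^{1/B}-1)\rho_m\ge\rho_m/B$. The mean of $-\ln\rho_m$ over $J$ is at most $1$, so Jensen's inequality gives (b).

For $l\le m$, the ratio $\rho_l/\rho_m$ is constant on each interval of level $m-1$. The sum in (c) is therefore a constant multiple of $\rho_m$ there, and its absolute value is at most $\rho_m-\rho_1$. ∎

The next lemma gains a factor $1/N$ at all frequencies at once, while changing slopes by only $O(1/N)$.

**Lemma 4.2.** There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be an integer, and let $H:[0,1]\to\mathcal H$ be measurable with $|H|\le1$. Then there is a Lipschitz homeomorphism $\chi$ of $[0,1]$ with $|\chi'-1|\le3/N$ such that

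$$\Big|\int_IHe^{i\lambda\chi}\Big|\le\frac{21|I|}{N}$$

for every interval $I\subseteq[0,1]$ and every real $\lambda$ with $|\lambda||I|\ge N^{14}$.

**Proof.** *Step 1: active intervals.* Take $b=N^5$, and let $H_m$ be obtained by averaging $H$ over the intervals of level $m$. Call an interval $J$ of level $m$ *active* if

$$\int_J|H_{m+2}-H_m|^2>|J|/N^2 .$$

Orthogonality of martingale differences gives $\sum_{l\ge m}\int_J|H_{l+2}-H_l|^2\le2|J|$. Hence, for a fixed depth $D$, Lemma 4.1 applies to the active intervals of levels $1,\dots,D$, with $B=2N^2$. For numbers $\xi_J\in[-1,1]$ to be chosen, put

$$\psi(x)=\int_0^x\Big(1+\frac1N\sum_J\xi_Ju_J\Big).$$

Then $|\psi'-1|\le1/N$. Level $m\in\{1,\dots,D\}$ will handle the frequencies

$$N^4b^m\le|\lambda|\le N^9b^m. \tag{3}$$

*Step 2: inactive intervals.* Let $J$ be inactive of level $m$, and let $\lambda$ satisfy (3). On each interval of level $m+2$, the function $H-H_{m+2}$ has mean zero, and $e^{i\lambda\psi}$ varies by at most $2|\lambda|b^{-m-2}\le2/N$. Thus replacing $H$ by $H_{m+2}$ changes $\int_JHe^{i\lambda\psi}$ by at most $4|J|/N$. Replacing $H_{m+2}$ by the constant $H_m$ costs at most $|J|/N$. Finally,

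$$\Big|\int_Je^{i\lambda\psi}\Big|\le\Big|\int_J\psi'e^{i\lambda\psi}\Big|+\frac{|J|}N\le\frac2{|\lambda|}+\frac{|J|}N\le\frac{2|J|}N .$$

For every choice of the $\xi_J$, we therefore have

$$\Big|\int_JHe^{i\lambda\psi}\Big|\le7|J|/N. \tag{4}$$

*Step 3: choosing the $\xi_J$.* We proceed in the order $m=D,D-1,\dots,1$. Suppose the numbers of levels greater than $m$ have been fixed. Split each interval of level $m-1$ into $N^2$ *groups*, each consisting of $N^3$ consecutive intervals of level $m$.

Fix a group $\Gamma$ with left endpoint $x_0$. Let $J_1,\dots,J_r$ be its active intervals of level $m$, from left to right, so that $r\le N^3$. By Lemma 4.1(c), whatever is later chosen on coarser levels, $\psi-\psi(x_0)$ will agree on $\Gamma$ with one of the functions

$$\Psi_\theta(x)=\int_{x_0}^x\Big(1+\frac{\theta\rho_m}{N}+\frac1N\sum_{\operatorname{level}Q\ge m}\xi_Qu_Q\Big),\qquad \theta\in[-1,1].$$

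Choose $\xi_{J_1},\dots,\xi_{J_r}$ independently and uniformly in $[-1,1]$, and let $\mathcal F_k$ be generated by the first $k$ of them. Fix $\theta$, and fix $\lambda$ as in (3). Then $X_k=\int_{J_k}He^{i\lambda\Psi_\theta}$ is $\mathcal F_k$-measurable, and $|X_k|\le b^{-m}$.

For $k\ge2$, the variable $\xi_{J_{k-1}}$ enters $X_k$ only through a factor $\exp(i\lambda\tau\xi_{J_{k-1}})$, where

$$\tau=\frac1N\int u_{J_{k-1}}\ge\frac{b^{-m}}{2eN^3}.$$

The mean of this factor has modulus at most $1/(|\lambda|\tau)\le6/N$. Consequently,

$$\big|\mathbb E(X_k\mid\mathcal F_{k-2})\big|\le6b^{-m}/N .$$

The vectors $X_k-\mathbb E(X_k\mid\mathcal F_{k-2})$, $k\geq2$, have norm at most $2b^{-m}$. Those with even $k$ form a martingale difference sequence, and so do those with odd $k$. Apply (F3) to both sequences with $z=N^2b^{-m}$. With probability at least $1-4e^{-N/8}$,

$$\Big|\sum_kX_k\Big|\le(1+6N^2+2N^2)b^{-m}\le9|\Gamma|/N .$$

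We have $|\lambda||\Gamma|\le N^{12}$. The quantity $|\Gamma|^{-1}\sum_kX_k$ is $2$-Lipschitz in $\lambda|\Gamma|$ and $N^{11}$-Lipschitz in $\theta$. Take a net of the parameter range with spacing $1/N$ in $\lambda|\Gamma|$ and $N^{-12}$ in $\theta$. It has $O(N^{25})$ points. If $N_0$ is large, the union bound gives one choice of $\xi_{J_1},\dots,\xi_{J_r}$ for which

$$\Big|\sum_kX_k\Big|\le12|\Gamma|/N\quad\text{for all }\theta\in[-1,1]\text{ and all }\lambda\text{ satisfying (3)}. \tag{5}$$

This condition involves no variables from other groups of level $m$. We make such a choice in every group and pass to level $m-1$.

*Step 4: conclusion.* By (4) and (5), $|\int_\Gamma He^{i\lambda\psi}|\le19|\Gamma|/N$ for every group of level $m\le D$ and every $\lambda$ satisfying (3).

Suppose $|\lambda||I|\ge N^{13}$. Then (3) holds for some $m\ge1$, and $|I|\ge N^4b^{-m}=N|\Gamma|$. The interval $I$ consists of whole groups and at most two partial groups. Hence $|\int_IHe^{i\lambda\psi}|\le21|I|/N$, provided $D\ge m$.

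Let $D\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the maps $\psi$ converges uniformly. The limit, again written $\psi$, satisfies $|\psi'-1|\le1/N$ and the last estimate for all such $I$ and $\lambda$. Take $\chi=\psi/\psi(1)$. ∎

We apply this lemma along a sequence of values of $N$ that grows so quickly that later steps preserve the earlier gains.

**Lemma 4.3.** Let $g:\mathbb T\to\mathcal H$ be measurable with $|g|\le1$, and let $0<\varepsilon\le\frac12$. There is an $\varepsilon$-reindexing $\varphi$ such that $H=\big(g\circ\varphi,\,(g\circ\varphi)\varphi'\big)$ satisfies

$$\Big|\int_IH(t)e^{i\lambda t}dt\Big|\le C|I|\min\big\{1,\ \varepsilon^{-1}(|\lambda||I|)^{-\eta}\big\}\qquad(|I|\le\pi,\ \lambda\ne0), \tag{6}$$

where $C$ is absolute.

**Proof.** Rescale Lemma 4.2 to $[0,2\pi]$. Put $N_1=\max\{N_0,\lceil5/\varepsilon\rceil\}$ and $N_{k+1}=N_k^{15}$. Given $\chi_1,\dots,\chi_{k-1}$, define

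$$\varphi_k=(\chi_{k-1}\circ\dots\circ\chi_1)^{-1},\qquad H^{(k)}=\big(g\circ\varphi_k,\ (g\circ\varphi_k)\varphi_k'\big),$$

where $\varphi_1$ is the identity. Then $|H^{(k)}|\le3$. Let $\chi_k$ be the map given by Lemma 4.2 for $H^{(k)}/3$ and $N_k$.

The maps $\chi_l\circ\dots\circ\chi_k$ converge uniformly as $l\to\infty$. Their limit $\sigma_k$ satisfies $|\sigma_k'-1|\le4/N_k$, since $N_0$ is large. Thus $\varphi=\sigma_1^{-1}$ is an $\varepsilon$-reindexing, and $\varphi\circ\sigma_k=\varphi_k$.

Let $I\subseteq[0,2\pi]$ satisfy $|\lambda||I|\ge2N_k^{14}$, and put $I'=\sigma_k^{-1}(I)$. Substituting $t=\sigma_k(x)$ gives

$$\int_IHe^{i\lambda t}dt=\int_{I'}\big((g\circ\varphi_k)\sigma_k',\ (g\circ\varphi_k)\varphi_k'\big)e^{i\lambda\sigma_k}=\int_{I'}H^{(k)}e^{i\lambda\sigma_k}+O\Big(\frac{|I|}{N_k}\Big).$$

Divide $I'$ into intervals $J$ with $N_k^{14}\le|\lambda||J|\le2N_k^{14}$. The function $\sigma_k-\chi_k=(\sigma_{k+1}-\mathrm{id})\circ\chi_k$ has Lipschitz constant at most $8/N_{k+1}$. So $\lambda(\sigma_k-\chi_k)$ varies by at most $16/N_k$ on each $J$. Lemma 4.2 now yields

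$$\Big|\int_IHe^{i\lambda t}dt\Big|\le C|I|/N_k .$$

If $|\lambda||I|\ge2N_1^{14}$, take the largest admissible $k$. Then $|\lambda||I|<2N_k^{210}$, which gives (6). If $|\lambda||I|<2N_1^{14}$, then (6) follows from $|H|\le3$ and $N_1\le C/\varepsilon$. An interval of $\mathbb T$ containing $0$ is split into two, which at most doubles $C$. ∎

## 5 Error Analysis

We first record the standard stability estimate that connects the two errors.

**Lemma 5.1.** If $(P)$ is regular, there are $C_P,\delta_P>0$ such that $e_K(P,\varphi)\le C_P\,\delta_K(a,\varphi)$ whenever $\delta_K(a,\varphi)\le\delta_P$.

**Proof.** Let $V(x)=\max_t\big(\sum_{j\ge1}a_j(t)x_j-a_0(t)\big)$, and define $\tilde V$ in the same way for $(P_K^\varphi)$. Both functions are convex. With $\delta=\delta_K(a,\varphi)$, surjectivity of $\varphi$ gives $|V(x)-\tilde V(x)|\le(1+|x|)\delta$.

Take a strictly feasible point $\hat x$ and an optimal point $x^*$. Choose $R$ so that the ball $|x|<R$ contains $\hat x$ and all optimal points of $(P)$. Put $\tau=(1+R)\delta/|V(\hat x)|$, and assume $\tau\le1$.

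The point $y=(1-\tau)x^*+\tau\hat x$ satisfies $\tilde V(y)\le0$ and $c^\top y\le v(P)+C\delta$. Conversely, if $|x|\le R$ and $\tilde V(x)\le0$, then $(1-\tau)x+\tau\hat x\in F(P)$. Hence $d(x,F(P))\le C\delta$ and $c^\top x\ge v(P)-C\delta$.

The function $\max\{V(x),\,c^\top x-v(P)\}$ has a positive minimum on the sphere $|x|=R$. For small $\delta$, the closed convex set $\{x:\tilde V(x)\le0,\ c^\top x\le c^\top y\}$ therefore misses this sphere. It contains $y$, so it lies inside the ball. Thus $(P_K^\varphi)$ has optimal solutions, and they all satisfy the estimates above. ∎

**Theorem 5.1.** Let $0<s\le1$ and $0<\varepsilon\le\frac12$, and suppose $|a(t)-a(t')|\le B|t-t'|^s$ with $B>0$. There is an $\varepsilon$-reindexing $\varphi$ with the following properties, where $C$ is absolute.

- (a) If $s=1$, then $\delta_K(a,\varphi)\le CB\,\dfrac{\ln(1/\varepsilon)}{K}$ for all $K\ge1$.
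- (b) If $s<1$, then $\delta_K(a,\varphi)\le CB\,\dfrac{\ln\ln K+\ln(1/\varepsilon)}{K^s}$ for all $K\ge3$.
- (c) If $(P)$ is regular, then for all large $K$ the error $e_K(P,\varphi)$ is at most $C_P$ times the corresponding bound.

**Proof.** By scaling, take $B=1$ in (a) and (b).

(a) Apply Lemma 4.3 to $g=a'$. Since $\varphi$ is bi-Lipschitz, $(a\circ\varphi)'=(g\circ\varphi)\varphi'$ almost everywhere. After division by an absolute constant, this function satisfies the hypothesis of Lemma 3.1 with $\Lambda=1/\varepsilon$.

(b) For $j\ge1$, define

$$A_j(t)=2^j\int_0^{2^{-j}}a(t+u)\,du,\qquad p_j=2^{js}(a-A_j),\qquad q_j=2^{j(s-1)}A_j' .$$

Then $|p_j|,|q_j|\le1$. The function $g=\big(p_j/(2j),\,q_j/(2j)\big)_{j\ge1}$ takes values in the unit ball of $\ell^2$. Let $\varphi$ be given by Lemma 4.3 for this $g$.

By (6) and the trivial bound, both $p_j\circ\varphi$ and $(q_j\circ\varphi)\varphi'$ satisfy the hypothesis of Lemma 3.1 with $\Lambda=j/\varepsilon$, up to an absolute factor. Since $a=2^{-js}p_j+A_j$, we obtain

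$$\delta_K(a,\varphi)\le C\Big(2^{-js}+\frac{2^{j(1-s)}}K\Big)\ln\frac j\varepsilon\qquad\text{for all }j,K\geq1.$$

Take $j=\lceil\log_2K\rceil$.

(c) Apply Lemma 5.1. ∎

**Remark 5.1.** For $s>1$, the identity gives $\delta_K=O(r_s(K))$ by (F1). So the rate $r_s$ is attained for every $s>0$.

## 6 Examples and Lower Bounds

For $L\ge8$, fix a smooth even function $G_L:\mathbb R\to[0,1]$ with

$$G_L(y)=\tfrac12(1-\sin|y|)\quad\text{for }\tfrac12\le|y|\le L+1,\qquad G_L(y)=0\quad\text{for }|y|\le\tfrac14\text{ or }|y|\ge L+2 .$$

Using translates of fixed cutoffs, we make every derivative of $G_L$ bounded independently of $L$.

**Example 1** ($s\ge1$). For $j\ge1$, put $L_j=10^j$, $\lambda_j=L_j^4$ and $X_j=(2\pi/L_j)\mathbb Z$. Let $U_j$ be the union of the closed intervals of radius $2L_j^{-3}$ about the points of $X_j$. Let $X_j^*$ consist of the points of $X_j$ at distance more than $1/L_j$ from $U_1\cup\dots\cup U_{j-1}$. Define the periodic function

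$$f(t)=-\sum_{j\ge1}\ \sum_{x\in X_j^*}\lambda_j^{-s}\,G_{L_j}\big(\lambda_j(t-x)\big).$$

The terms are supported in pairwise disjoint intervals. For $s=q+\gamma$, their $q$th derivatives have uniformly bounded $\gamma$-Hölder constants, and the series converges in $C^q$. Hence $f\in\mathrm{Lip}_s$. Also $-1\le f\le0$, and $f=0$ on every $X_j^*$. Consider the program

$$(P_s)\qquad\min\ x_1\quad\text{s.t.}\quad -x_1\le-f(t)\quad\forall t\in\mathbb T .$$

It is regular, has optimal value $0$, and satisfies all the hypotheses of the main theorem of [13].

**Theorem 6.1.**

- (a) For every $s\ge1$ and every piecewise smooth reindexing $\varphi$,
$$\limsup_{K\to\infty}\frac{K^s}{\ln K}\,e_K(P_s,\varphi)>0 .$$
- (b) For every $\varepsilon$-reindexing $\varphi$ with $0<\varepsilon\le\frac12$,
$$\limsup_{K\to\infty}K\,e_K(P_1,\varphi)\ge\frac{\ln(1/\varepsilon)}{8\pi}-C,$$
where $C$ is absolute.
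- (c) For every $C^1$ reindexing $\varphi$, we have $\limsup_{K\to\infty}K\,e_K(P_1,\varphi)=\infty$.

The same statements hold with $\delta_K(f,\varphi)$ in place of $e_K$.

**Proof.** We begin with an estimate common to the three parts. Let $x\in X_j^*$ and $\alpha=\lambda_j^{-s}$. By construction,

$$f(x+z/\lambda_j)=-\alpha G_{L_j}(z)\ \text{ for }|z|\le2L_j,\qquad|f(x+z/\lambda_j)|\le\alpha\ \text{ for }|z|\le L_j^3 .$$

Suppose $\varphi(t_0)=x$. Let $\mu\ne0$, $\kappa=|\mu|\lambda_j$ and $8\le L\le\min\{L_j,\sqrt\kappa\}$, and assume

$$|\varphi'(t)-\mu|\le\frac{|\mu|}{8L}\quad\text{for almost every }t\text{ with }|t-t_0|\le L^2/\kappa. \tag{7}$$

For $|y|\le L^2$, the number $z=\lambda_j(\varphi(t_0+y/\kappa)-x)$ then differs from $y\operatorname{sign}\mu$ by at most $|y|/(8L)$. So conditions (i) and (ii) of Lemma 3.2 hold for $h=f\circ\varphi$.

The truncated program has the solution $x_1=\max S_Kh$, and $h(t_0)=0$. If (iii) also holds, some $K\in[\kappa/2,2\kappa]$ therefore satisfies

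$$K^s\min\{e_K,\delta_K\}\ge\Big(\frac{|\mu|}2\Big)^s\Big(\frac{\ln L}{4\pi}-C_p\Big). \tag{8}$$

Next we locate suitable points $x$. A point of $\mathbb T$ lies within $\pi/L_j$ of $X_j^*$ unless it lies within $5/L_j$ of $\bigcup_{l<j}U_l$. The exceptional points have measure at most

$$\sum_{l<j}L_l\big(4L_l^{-3}+10/L_j\big)<2 .$$

Thus every $X_j^*$ is nonempty. Moreover, the set $Z$ of points lying within $\pi/L_j$ of $X_j^*$ for infinitely many $j$ has positive measure.

If $\varphi$ is piecewise $C^1$, Sard's theorem gives a point of $Z$ that is neither a critical value nor the image of a break point. Let $t^*$ be a preimage of it. Then $\varphi$ is a diffeomorphism near $t^*$. Along an infinite set of indices $j$, we obtain $t_j\to t^*$ with $\varphi(t_j)\in X_j^*$ and $\mu_j=\varphi'(t_j)\to\varphi'(t^*)\ne0$.

(a) Let $\varphi'$ be $\beta$-Hölder near $t^*$. Take $t_0=t_j$, $\mu=\mu_j$ and $L=L_j^\beta$. The left side of (7) is $O(L_j^{-2\beta})$, so (7) holds for large $j$. Since $|\Delta|\le\lambda_j^s=L^{4s/\beta}$, condition (iii) holds with $p=2s/\beta$. Finally, $\ln L\sim(\beta/4)\ln K$, so (8) gives the claim.

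(b) By enlarging $C$, we may assume $\varepsilon\le1/64$. Take $\mu=1$, $L=1/(8\varepsilon)$ and any $t_0\in\varphi^{-1}(X_j^*)$. Then (7) holds. Since $f$ is Lipschitz, $|\Delta(y)|\le C|y|$, so (iii) holds with an absolute $p$. Let $j\to\infty$ in (8).

(c) Fix any $L\ge8$, and take $t_0=t_j$ and $\mu=\mu_j$. Continuity of $\varphi'$ gives (7) for large $j$. Since $h$ is Lipschitz, (iii) holds with $p$ independent of $L$ and $j$. Let $j\to\infty$ in (8), and then let $L\to\infty$. ∎

For $s<1$, we place a copy of $G_L$ near every point and at many scales. A good reindexing is then forced to be almost Lipschitz, and hence almost affine on some of these copies.

**Example 2** ($0<s<1$). Fix an integer $A$ with $A(1-s)>2$, so that $A\ge3$. Put

$$L_j=10+\lfloor j^{1/(10A)}\rfloor,\qquad\lambda_0=1,\qquad\lambda_j=L_j^A\lambda_{j-1},\qquad X_j=(2\pi/\lambda_{j-1})\mathbb Z,$$

and define

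$$f=\sum_{j\ge1}f_j,\qquad f_j(t)=-\lambda_j^{-s}\sum_{x\in X_j}G_{L_j}\big(\lambda_j(t-x)\big).$$

The terms of $f_j$ have disjoint supports, so $|f_j|\le\lambda_j^{-s}$ and $|f_j'|\le C\lambda_j^{1-s}$. Since $\lambda_j$ grows at least geometrically, $f\in\mathrm{Lip}_s$. As $j\to\infty$,

$$\lambda_j^s\big(f(x+z/\lambda_j)-f(x)\big)=-G_{L_j}(z)+o(1)\quad\text{uniformly for }x\in X_j,\ |z|\le2L_j^2. \tag{9}$$

Indeed, the functions $f_l$ with $l<j$ contribute $O(L_j^{2-A(1-s)})$, and those with $l>j$ contribute $O(L_{j+1}^{-As})$.

**Theorem 6.2.**

- (a) Let $0<s<1$, and let $f$ be as in Example 2. Every reindexing $\varphi$ satisfies
$$\limsup_{K\to\infty}\frac{K^s}{\ln\ln K}\,\delta_K(f,\varphi)>0 .$$
- (b) For every positive sequence $\gamma_K\to0$, there is a real $f\in\mathrm{Lip}_1$ such that every reindexing $\varphi$ satisfies $\limsup_{K\to\infty}K\delta_K(f,\varphi)/\gamma_K=\infty$.
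- (c) Let $s>1$ and $a=(f,\cos,\sin)$, with $f$ as in Example 1. Every reindexing $\varphi$ satisfies
$$\limsup_{K\to\infty}\frac{K^s}{\ln K}\,\delta_K(a,\varphi)>0 .$$

**Proof.** (a) Suppose that $\delta_K(f,\varphi)=o(K^{-s}\ln\ln K)$, and put $h=f\circ\varphi$.

*Step 1: $\varphi$ is almost Lipschitz.* By (F2), $\omega(h,\tau)=O(\tau^s\ln\ln(1/\tau))$ as $\tau\to0$. Put $\tau_j=1/(\lambda_jL_j)$. Since $\ln\lambda_j=O(j\ln j)$, we have $\ln\ln(1/\tau_j)=O(\ln j)=o(L_j^s)$. Hence $\omega(h,\tau_j)=o(\lambda_j^{-s})$.

By (9) with $z=3\pi/2$, the function $f$ oscillates by at least $(1-o(1))\lambda_j^{-s}$ on every interval of length $4\pi/\lambda_{j-1}$. For large $j$, the image under $\varphi$ of an interval of length $\tau_j$ is therefore shorter than $4\pi/\lambda_{j-1}=4\pi L_j^{A+1}\tau_j$. Subdividing longer intervals gives

$$|\varphi(I)|\le8\pi L_j^{A+1}|I|\qquad\text{whenever }|I|\ge\tau_j. \tag{10}$$

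*Step 2: $\varphi$ is almost affine somewhere.* We use a martingale form of quantitative differentiation, in the spirit of Dorronsoro [2]. Let $m$ be large, and put

$$\ell=m^{1/(10A)},\qquad M=8\pi L_{2m+2}^{A+1}=O(\ell^{A+1}).$$

For $m-2\le j\le2m+2$, the numbers $L_j$ are comparable to $\ell$.

Let $\varphi_j$ be the piecewise linear interpolant of $\varphi$ for the partition of $[0,2\pi]$ into $\lambda_j$ equal intervals. These partitions are nested, so $(\varphi_j')$ is a martingale. By (10), $|\varphi_j'|\le M$ for $j\le2m+2$. Orthogonality gives

$$\sum_{j=m}^{2m}\int_0^{2\pi}|\varphi_{j+2}'-\varphi_{j-2}'|^2\le8\pi M^2 .$$

Fix $j\in[m,2m]$ whose term is at most $8\pi M^2/m$.

Since $\varphi$ is onto, its lift oscillates by at least $2\pi$ on $[0,2\pi]$. Hence $\int|\varphi_{j-2}'|\ge\pi$ for large $m$, and the set where $|\varphi_{j-2}'|\ge\frac14$ has measure at least $\pi/(2M)$. Consequently there is a partition interval $J$, of length $2\pi/\lambda_{j-2}$, on which $\varphi_{j-2}$ has a slope $\mu$ with

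$$\tfrac14\le|\mu|\le M,\qquad\frac1{|J|}\int_J|\varphi_{j+2}'-\mu|^2\le\frac{16M^3}{m}.$$

The maps $\varphi_{j+2}$ and $\varphi_{j-2}$ agree at the endpoints of $J$. By (10) and the Cauchy–Schwarz inequality,

$$\sup_J|\varphi-\varphi_{j-2}|\le\frac{2\pi M}{\lambda_{j+2}}+4|J|\sqrt{\frac{M^3}m}\le\frac C{\lambda_j}\big(\ell^{1-A}+\ell^{3(1-A)/2}\big)=o(\lambda_j^{-1}). \tag{11}$$

*Step 3: the overshoot.* For large $m$, (11) shows that the image of the middle third of $J$ is longer than $2\pi/\lambda_{j-1}$. So this middle third contains a point $t_0$ with $\varphi(t_0)\in X_j$. We apply Lemma 3.2 with $\alpha=\lambda_j^{-s}$, $\kappa=|\mu|\lambda_j$ and $L=L_j$.

For $|y|\le L^2$, the point $t_0+y/\kappa$ lies in $J$. By (9) and (11), $\Delta(y)=-G_L(y)+o(1)$ uniformly on this range. This gives (i) and (ii).

For $|y|\ge L^2$, we have $|y|/\kappa\ge1/(M\lambda_j)\ge1/\lambda_{j+2}\ge\tau_{2m+2}$. Thus (10) and $f\in\mathrm{Lip}_s$ give

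$$|\Delta(y)|\le C(4M|y|)^s\le|y|^{A+1}$$

for large $m$. This is (iii) with $p=A+1$.

We obtain $K\in[\lambda_j/8,\,2M\lambda_j]$ with

$$K^s\delta_K(f,\varphi)\ge8^{-s}\Big(\frac{\ln L_j}{4\pi}-C_{A+1}\Big).$$

Here $\ln L_j\ge(\ln m)/(10A)$, while $\ln\ln K=O(\ln m)$. Letting $m\to\infty$ contradicts the assumption.

(b) Choose increasing integers $K_j$ with $\sum_j\sqrt{\gamma_{K_j}}<1$, and disjoint closed arcs $I_j$ of length $\sqrt{\gamma_{K_j}}$. Let $f$ vanish outside these arcs. On $I_j$, let it consist of $K_j+1$ equal triangular teeth with slopes $\pm1$. Their height is $H_j=|I_j|/(2K_j+2)$.

The lift of any reindexing maps $[0,2\pi]$ onto an interval of length at least $2\pi$. It therefore traverses all but at most one of the arcs $I_j$ from end to end. For such $j$, the function $f\circ\varphi$ takes the values $0$ and $H_j$ alternately at $2K_j+3$ successive points.

A trigonometric polynomial at distance less than $H_j/2$ from $f\circ\varphi$ must cross the level $H_j/2$ at least $2K_j+2$ times in one period. Its degree then exceeds $K_j$. Thus $\delta_{K_j}\ge\sqrt{\gamma_{K_j}}/(4K_j+4)$, which proves (b).

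(c) We may assume $\delta_K(a,\varphi)=O(K^{-s}\ln K)$, since otherwise the upper limit is infinite. By (F2), $\cos\varphi$ and $\sin\varphi$ then belong to $\mathrm{Lip}_{1+\beta}$ for $0<\beta<\min\{1,s-1\}$. So $\varphi$ is of class $C^{1,\beta}$. Theorem 6.1(a) now applies to $\delta_K(f,\varphi)\le\delta_K(a,\varphi)$. ∎

## 7 Conclusions

Under the best change of the index variable, the worst-case factor $\ln K$ in the Fourier truncation error becomes $\ln\ln K$ below Lipschitz smoothness and disappears at Lipschitz smoothness. Above Lipschitz smoothness it remains, for data with at least three components. For the optimization error, the rates of [13] are sharp under all piecewise smooth reindexings. For regular Lipschitz programs, a slope distortion $\varepsilon$ replaces $\ln K$ by $\ln(1/\varepsilon)$, and this order is best possible.

The construction in Section 4 proves existence, with large constants, and is not offered as a numerical procedure. Theorem 6.2 concerns the truncation error only. We have not determined the best rate of the optimization error $e_K$ under arbitrary rough reindexings.
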